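# Convergence to Pure Nash Equilibria in Weakly Acyclic Games under Perturbed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the long-run behavior of perturbed linear reward-inaction learning with rare mutations in finite games. Chasparis, Shamma and Rantzer showed that this scheme, with a constant mutation rate, approaches a neighborhood of the Nash equilibria if the mean-field dynamics have a strict Lyapunov function and no boundary stationary points other than vertices. We let the mutation rate vanish and remove both hypotheses. For step sizes of order $k^{-\nu}$ with $0<\nu\le 1/2$, and in every finite game with positive payoffs, the limit set of the strategies almost surely consists of the vertices and edges of one sink component of the better-reply graph. Hence the strategies converge almost surely to a single pure Nash equilibrium if and only if the game is weakly acyclic. Payoff ties are allowed, and the exponent $1/2$ is sharp. For $1/2<\nu<1$, we prove almost sure convergence to a strict Nash equilibrium under the two original hypotheses, and also in every weighted potential game without ties.

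## 1 Introduction

Reinforcement learning describes agents who observe only their own actions and payoffs. After each round, an agent shifts probability toward the action it has just used, by an amount proportional to its reward. The rule goes back to Cross [2], and its mean motion is the replicator dynamics [3].

In this paper, we ask in which games such agents learn a Nash equilibrium. Two obstacles are well known. The process may lock into a pure profile which is not an equilibrium [1, 4, 5], and it may cycle forever [6].

Chasparis, Shamma and Rantzer [1] overcome the first obstacle by letting an agent mutate when its own strategy is nearly pure. They exclude the second by assumption. Their main result, [1, Theorem 7.1], requires a strict Lyapunov function, and it requires every boundary stationary point to be a vertex. It gives convergence to some invariant set near the stationary points of the perturbed dynamics, which may be mixed. Convergence to perturbed pure equilibria needs further conditions [1, Propositions 8.2–8.3].

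We keep the update and the decision rule of [1], and replace the constant mutation rate by a vanishing one. With step size $1/(k^\nu+1)$ we prove the following.

- For $0<\nu\le1/2$, in every finite game with positive payoffs, the limit set is almost surely the union of the vertices and edges of a sink component of the better-reply graph. Thus almost sure convergence to a pure Nash equilibrium holds exactly in weakly acyclic games (Theorem 7.1). This class contains all games treated in [1] and all ordinal potential games.
- For every $\nu\in(1/2,1)$, this fails in a $3\times3$ game with strictly dominant actions (Proposition 7.1).
- For every $\nu\in(0,1)$, the hypotheses of [1, Theorem 7.1] on the game give almost sure convergence to a single strict Nash equilibrium. So does a weighted potential without ties (Theorem 8.1 and Corollary 8.1).

The main tool is a measure which is exactly sub-invariant for the discrete stochastic recursion, whatever the payoffs. It yields a contraction estimate that takes the place of a Lyapunov function. Section 3.3 compares the results with later work.

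Sections 2 and 3 define the games and the learning scheme. Section 4 collects preliminary estimates, and Section 5 studies the sub-invariant measure. Section 6 shows that the unperturbed process is absorbed at a vertex. Section 7 proves the main theorem, Section 8 treats Lyapunov functions and potential games, and Section 9 concludes.

*Notation:*

- $|x|$ is the $\ell_1$-norm and $|x|_\infty$ the maximum norm of a vector. Distances are taken in $\ell_1$.
- $\Delta(B)$ is the set of probability vectors supported on a finite set $B$, and $e_s$ is the unit vector of $s$.
- $C$ and $c$ are positive constants which may change from line to line. They depend only on the game and the parameters of the scheme.

## 2 Terminology

### 2.1 Games and strategies

There are $n$ agents. Agent $i$ has a finite set $\mathcal A_i$ of at least two actions and a payoff function $R_i$ on $\mathcal A=\prod_i\mathcal A_i$. The set of strategy profiles is $\mathbf\Delta=\prod_i\Delta(\mathcal A_i)$. Its dimension is $D$, its relative interior is $\mathbf\Delta^o$, and its vertices are $e_\alpha=(e_{\alpha_1},\dots,e_{\alpha_n})$. A *face* is a set $F=\prod_i\Delta(B_i)$ with $\varnothing\ne B_i\subseteq\mathcal A_i$.

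Put $p_\alpha(x)=\prod_i x_{i\alpha_i}$. Let $U_{is}(x)$ be the expected payoff of action $s$ against $x_{-i}$, and let $u_i(x)=\sum_s x_{is}U_{is}(x)$. The replicator vector field is

$$g_{is}(x)=x_{is}\,(U_{is}(x)-u_i(x)).$$

Its zeros form the set $\mathcal S$ of *stationary points*.

### 2.2 Better replies and sink components

The *better-reply graph* has an arc $\alpha\to\alpha'$ when the two profiles differ in the action of a single agent $i$ and $R_i(\alpha')>R_i(\alpha)$. A *tie* is such a pair with $R_i(\alpha')=R_i(\alpha)$ instead. The pure Nash equilibria are the profiles with no outgoing arc. In a game without ties they are all strict.

A *sink component* is a strongly connected component $\mathcal C$ which no arc leaves (cf. the sink equilibria of [7]). Let $\Gamma(\mathcal C)\subset\mathbf\Delta$ be the union of its vertices $e_\alpha$ and of the segments $[e_\alpha,e_{\alpha'}]$ over its arcs.

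**Definition 2.1 (Weakly acyclic game, cf. [8, 9])** *A game is weakly acyclic if from every profile some directed path leads to a pure Nash equilibrium. Equivalently, every sink component is a single profile.*

## 3 Perturbed Learning Automata

**Assumption 3.1 (Positive payoffs)** *There are constants with $0<r\le R_i(\alpha)\le\bar R$ for all $i$ and $\alpha$.*

### 3.1 Linear reward-inaction scheme

Fix $\nu\in(0,1)$ and let $\epsilon_k=1/(k^\nu+1)$. If the profile $\alpha(k)$ is played at time $k$, then $x(k+1)=T_{k,\alpha(k)}x(k)$, where

$$(T_{k,\alpha}x)_i=x_i+\epsilon_kR_i(\alpha)\,(e_{\alpha_i}-x_i).\tag{1}$$

We start from an arbitrary state at a time $k_*\ge2$ with $\epsilon_{k_*}\bar R<1$. The projection used in [1] is inactive from then on.

In the *unperturbed* scheme, $\alpha(k)=\alpha$ with conditional probability $p_\alpha(x(k))$. We write $\mathbb Q_{K,x}$ for its law when $x(K)=x$. Every face is invariant under this scheme.

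### 3.2 Perturbed scheme

In the *perturbed* scheme, the agents choose independently, and agent $i$ uses the probabilities

$$\sigma_{is}(k)=(1-\zeta_i)\,x_{is}(k)+\zeta_i/|\mathcal A_i|,\qquad \zeta_i=\zeta_i(x_i(k),\lambda_k).\tag{2}$$

**Assumption 3.2 (Perturbation function)** *We have $0\le\zeta_i(x_i,\lambda)\le\lambda$. For some $1/2<\beta<\beta'<1$ and $c_0>0$, we have $\zeta_i=0$ when $|x_i|_\infty<\beta$, and $\zeta_i\ge c_0\lambda$ when $|x_i|_\infty\ge\beta'$.*

The function $\lambda(|x_i|_\infty-\beta)_+^2/(1-\beta)^2$ proposed in [1] is an example.

**Assumption 3.3 (Mutation rates)** *With $\mu=\min\{2\nu,1\}$, the numbers $\lambda_k\in[0,1]$ satisfy*

$$\sum_k\lambda_k=\infty,\qquad\sum_k\lambda_k\epsilon_k<\infty,\qquad\sum_k\lambda_k^2\,k^\mu\log k<\infty.$$

For $\nu<1/2$ one may take $\lambda_k=1/k$. The choice $\lambda_k=1/(k\log k\log\log k)$ for large $k$ works for every $\nu$. Neither choice depends on the game. Assumptions 3.1–3.3 are in force throughout.

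### 3.3 Discussion

A constant mutation rate prevents convergence to a vertex, so some decay is needed for exact convergence. Héliou, Cohen and Mertikopoulos [10] use vanishing exploration to obtain almost sure convergence for a different payoff-based rule, exponential weights, in potential games.

For learning automata, the closest later results are due to Chasparis. Reference [11] treats constant step sizes and describes invariant measures as the mutation rate tends to zero. Reference [12] reaches weakly acyclic games by adding aspiration levels to the update, and its guarantees again concern invariant measures. Theorem 7.1 needs no aspiration levels and describes almost every trajectory. Payoff-based rules built on other principles are known for weakly acyclic games [9] and for generic games [13].

Papadimitriou and Piliouras [14] proposed sink components as the outcomes of learning; see also [15]. Biggar and Papadimitriou [16] showed that they do not correspond one-to-one to the attractors of the replicator dynamics. Theorem 7.1 gives an exact correspondence for a stochastic process with that mean field. For regularized learning with persistent Brownian noise, Cauvin, Legacci and Mertikopoulos [17] show that each agent returns infinitely often near a pure strategy, and that only pure equilibria can be limits.

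Three ideas below are borrowed. The coupling of Lemma 4.1 comes from the theory of distance-diminishing learning models [18]. The measure of Section 5 is the volume preserved by the multi-population replicator flow [19]. The reduction of rare mutations to a walk on pure profiles appears in [20] and [11]. To our knowledge, the contraction of Lemma 5.2 and the resulting absorption bound are new.

## 4 Background Estimates

Throughout, $K_0\ge k_*$ is a sufficiently large deterministic time.

### 4.1 Dependence on the initial state

**Lemma 4.1 (Coupling)** *Let $K\ge K_0$ and $x,x'\in\mathbf\Delta$.*

*(a) If two trajectories start from $x$ and $x'$ at time $K$ and use the same actions, then $|x(k)-x'(k)|\le\pi_k|x-x'|$, where $\pi_k=\prod_{j=K}^{k-1}(1-r\epsilon_j)$. Moreover $\pi_k\le\epsilon_k^2/\epsilon_K^2$ and $\pi_k=o(\epsilon_k^2)$.*

*(b) The laws $\mathbb Q_{K,x}$ and $\mathbb Q_{K,x'}$ can be coupled so that the entire action sequences agree, except with probability at most $|x-x'|/(r\epsilon_K)$.*

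**Proof.** The contraction in (a) follows from (1). The bounds on $\pi_k$ follow from $\epsilon_{k+1}/\epsilon_k=1-O(1/k)$ and $\nu<1$.

Since $1/\epsilon_{k+1}-1/\epsilon_k\to0$, for $k\ge K_0$ we have

$$\frac{\pi_k}{\epsilon_k}-\frac{\pi_{k+1}}{\epsilon_{k+1}}\ge\pi_k\Big(r-\frac1{\epsilon_{k+1}}+\frac1{\epsilon_k}\Big)\ge\frac r2\,\pi_k.$$

Hence $\sum_{k\ge K}\pi_k\le2/(r\epsilon_K)$. Couple the actions maximally at each step. The first disagreement occurs at time $k$ with probability at most $\pi_k|x-x'|/2$. Summing gives (b). □

We say that $x(k)$ is *settled at* $\alpha$ if $|x(k)-e_\alpha|\le\epsilon_k^2$. Taking $x'=e_\alpha$ in Lemma 4.1 gives the following.

**Corollary 4.1** *If $x(K)$ is settled at $\alpha$ and $K\ge K_0$, then with probability at least $1-\epsilon_K/r$ the unperturbed process plays $\alpha$ forever and remains settled at $\alpha$. From any state, playing $\alpha$ repeatedly makes $x(k)$ settled at $\alpha$ for all large $k$.*

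In particular, the condition $\sum_k\lambda_k=\infty$ cannot be dropped. Without it, every vertex is the limit with positive probability from every interior state.

### 4.2 Epochs

For a positive integer $M$, to be chosen before $K_0$, define

$$w(K)=\min\Big\{N:\sum_{j=K+1}^Nj^{-\mu}\ge M\log K\Big\}.$$

The function $w$ is nondecreasing and $K<w(K)\le K^{M+2}$. If $\mu=1$, then also $w(K)\ge K^{M+1}$. Put $k_0=K_0$ and $k_{l+1}=w(k_l)$, and write $\ell(k)=l$ when $k_l\le k<k_{l+1}$.

Let $\Lambda_l=\sum_{\ell(k)=l}\lambda_k$. By the Cauchy–Schwarz inequality, $\Lambda_l^2\le(1+M\log k_l)\sum_{\ell(k)=l}\lambda_k^2k^\mu$. Assumption 3.3 therefore gives

$$\sum_l\Lambda_l^2<\infty.\tag{3}$$

## 5 A Sub-invariant Measure

Fix a face $F=\prod_i\Delta(B_i)$ of positive dimension, and let $B=\prod_iB_i$. Let $dx$ be Lebesgue measure on $F$ in the coordinates obtained by dropping one action of each agent. It does not depend on which actions are dropped. On the relative interior $F^o$ define

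$$m(dx)=\frac{dx}{\prod_i\prod_{s\in B_i}x_{is}},\qquad P_kf(x)=\sum_{\alpha\in B}p_\alpha(x)f(T_{k,\alpha}x).$$

Thus $P_k$ is the transition operator of the unperturbed scheme. For each $\alpha\in B$,

$$p_\alpha(x)\,m(dx)=\prod_i\prod_{s\in B_i\setminus\{\alpha_i\}}\frac{dx_{is}}{x_{is}}.\tag{4}$$

Let $E(\gamma)=\{x\in F:x_{is}\ge\gamma\text{ for all }i\text{ and }s\in B_i\}$. For $x\in F$, let $J(x,\gamma)=\{x'\in F:|x'-x|\le\gamma\}$. If $\gamma\le1/e$, then

$$m(E(\gamma))\le C(\log(1/\gamma))^D,\qquad m(J(x,\gamma))\ge\operatorname{Leb}(J(x,\gamma))\ge c\gamma^D.\tag{5}$$

The first bound follows from (4), because at every point some $p_\alpha$ is at least $1/|\mathcal A|$. The second holds because $J(x,\gamma)$ contains $(1-t)x+tF$ with $t=\gamma/(2n)$.

**Lemma 5.1 (Sub-invariance)** *For measurable $f\ge0$ and $\alpha\in B$,*

$$\int p_\alpha(x)f(T_{k,\alpha}x)\,m(dx)=\int_{T_{k,\alpha}F^o}p_\alpha(y)f(y)\,m(dy).\tag{6}$$

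*Consequently, $\int P_kf\,dm\le\int f\,dm$.*

**Proof.** The map $T_{k,\alpha}$ multiplies each coordinate appearing on the right of (4) by a positive constant, and so preserves that measure. This is (6). Now sum over $\alpha$ and use $\sum_\alpha p_\alpha=1$. □

**Lemma 5.2 (Contraction)** *Let $0<\gamma\le r\epsilon_k$. If $f\ge0$ is bounded, measurable and zero outside $E(\gamma)$, then*

$$\int(P_kf)^2\,dm\le(1-2\gamma^2)\int f^2\,dm.$$

**Proof.** Choose $i$ with $b=|B_i|\ge2$, and put $h=\gamma/(1-\gamma)$. For $x\in F^o$,

$$\sum_{\alpha\in B} p_\alpha(x)\frac{x_{i\alpha_i}+h}{x_{i\alpha_i}}=1+bh.$$

The Cauchy–Schwarz inequality gives

$$(P_kf(x))^2\le(1+bh)\sum_{\alpha\in B} p_\alpha(x)\frac{x_{i\alpha_i}}{x_{i\alpha_i}+h}\,f(T_{k,\alpha}x)^2.$$

For $y=T_{k,\alpha}x$ we have $y_{i\alpha_i}\ge(1-\gamma)x_{i\alpha_i}+\gamma=(1-\gamma)(x_{i\alpha_i}+h)$. Therefore

$$\frac{x_{i\alpha_i}}{x_{i\alpha_i}+h}\le1-\frac\gamma{y_{i\alpha_i}}.$$

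The function $(1-\gamma/y_{i\alpha_i})f(y)^2$ is nonnegative on all of $F^o$, because $f$ vanishes outside $E(\gamma)$. We may thus apply (6) and enlarge each domain of integration to $F^o$:

$$\int(P_kf)^2dm\le(1+bh)\int\sum_{\alpha\in B} p_\alpha(y)\Big(1-\frac\gamma{y_{i\alpha_i}}\Big)f(y)^2\,m(dy)=(1+bh)(1-b\gamma)\int f^2dm.$$

Since $h-\gamma=h\gamma$, the last factor equals $1-b(b-1)h\gamma\le1-2\gamma^2$. □

**Proposition 5.1 (Nonconvergence to null sets)** *If $Z\subset\mathbf\Delta^o$ is compact and Lebesgue-null, then $\mathbb Q_{K,x}[\operatorname{dist}(x(k),Z)\to0]=0$ for all $K\ge K_0$ and $x\in\mathbf\Delta$.*

**Proof.** Call this probability $v(x)$. By Lemma 4.1(a), the event is determined by the action sequence, regardless of $x$. By Lemma 4.1(b), $v$ is continuous.

Take $F=\mathbf\Delta$, and let $Z^\rho$ be the $\rho$-neighborhood of $Z$. Fatou's lemma and Lemma 5.1 give

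$$\int v\,dm\le\liminf_{N\to\infty}\int\mathbb Q_{K,x}[x(N)\in Z^\rho]\,m(dx)\le m(Z^\rho).$$

The right side tends to zero with $\rho$. So $v$ vanishes almost everywhere, and hence everywhere. □

Unlike [1, Proposition 8.2], this needs no condition on the game near $Z$.

## 6 Convergence to Vertices

In this section $\nu\le1/2$. Set

$$\eta=\frac1{6D},\qquad\kappa=\frac{r\eta}2,\qquad\gamma_k=\kappa\epsilon_k.\tag{7}$$

By Lemma 4.1(b), moving the state by at most $2\gamma_k$ at time $k$ changes the subsequent actions with probability at most $\eta$. For a process started in a face $F$ at time $K$, let

$$\tau=\min\{k>K:x(k)\notin E(\gamma_k)\}.$$

If $\tau<\infty$, then $x(\tau)$ lies within $2\gamma_\tau$ of a proper face of $F$.

**Lemma 6.1 (Approach to a smaller face)** *The constants $M$ and $K_0$ can be chosen so that the following holds. For every face $F$ of positive dimension, $x\in F$ and $K\ge K_0$, some $x'\in J(x,\gamma_K)$ satisfies $\mathbb Q_{K,x'}[\tau>w(K)]\le\eta$.*

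**Proof.** Let $N=w(K)$ and $v(x')=\mathbb Q_{K,x'}[\tau>N]$. Then

$$v=P_K\big(\mathbf 1_{E(\gamma_{K+1})}P_{K+1}(\cdots P_{N-1}\mathbf 1_{E(\gamma_N)})\big).$$

Apply Lemma 5.2 at each step. Using (5), $\epsilon_j^2\ge j^{-\mu}/4$ and $N\le K^{M+2}$, we obtain

$$\int v^2dm\le m(E(\gamma_N))\exp\Big(-2\sum_{j=K+1}^N\gamma_j^2\Big)\le C\big((M+2)\log K\big)^DK^{-\kappa^2M/2}.$$

Also $m(J(x,\gamma_K))\ge cK^{-D}$. Choose $M>2D/\kappa^2$. For $K_0$ large, the $m$-average of $v^2$ over $J(x,\gamma_K)$ is then below $\eta^2$. (If this set has infinite measure, the infimum of $v$ on it is zero.) □

**Proposition 6.1 (Absorption in every game)** *Let $\nu\le1/2$ and $\theta=2^{-1/(D+1)}$. For all $x\in\mathbf\Delta$ and $K_0\le K\le N$,*

$$\mathbb Q_{K,x}[x(N)\text{ is not settled}]\le C\big(\epsilon_K+\theta^{\ell(N)-\ell(K)}\big).\tag{8}$$

*Moreover, the unperturbed process almost surely plays one profile from some time on.*

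**Proof.** We show by induction on $d$ that, for every $l$, every $K_0\le K\le k_l$, and every $x$ in a face of dimension at most $d$,

$$\mathbb Q_{K,x}[\alpha(k)\text{ is constant for }k\ge k_{l+d}]\ge1-3\eta d.\tag{9}$$

This is clear for $d=0$. For a face of dimension $d\ge1$, replace $x$ by the point $x'$ of Lemma 6.1, at a cost of at most $\eta$ in probability. Except with probability $\eta$, we then have $\tau\le w(K)\le k_{l+1}$. At time $\tau$, replace the state by a point of a proper face within distance $2\gamma_\tau$, at a further cost of at most $\eta$. The strong Markov property and the induction hypothesis, with $l+1$ in place of $l$, give (9).

Take $d=D$, so that the probability in (9) is at least $1/2$. Suppose that $\alpha$ is played from time $L=k_{l+D}$ on. Since $\epsilon_j\ge L^\nu j^{-\mu}/2$ for $j\ge L$,

$$|x(w(L))-e_\alpha|\le2n\exp\big(-\tfrac r2L^\nu M\log L\big)\le\epsilon_{w(L)}^2$$

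when $K_0$ is large. So, from any state at a time between $K_0$ and $k_l$, the process is settled at time $k_{l+D+1}$ with probability at least $1/2$.

By the Markov property, the first settled time exceeds $N$ with probability at most $C\theta^{\ell(N)-\ell(K)}$. Corollary 4.1, applied at that time, gives (8). It also shows that play is eventually constant with probability at least $1-\epsilon_K/r$. Restarting at arbitrarily late times $K$ proves the last claim. □

## 7 Convergence of the Perturbed Dynamics

We realize (2) as follows. At time $k$, each agent independently receives an *opportunity* with probability $\lambda_k$. An agent with an opportunity chooses a uniformly random action with probability $\zeta_i/\lambda_k$. In all other cases the agent draws from $x_i(k)$.

Fix $K\ge K_0$, and let $t_1<t_2<\cdots$ be the times $k\ge K$ at which some agent has an opportunity. Different times qualify independently, with probabilities between $\lambda_k$ and $n\lambda_k$. The sequence is therefore almost surely infinite. Conditionally on it, the process is Markov and is unperturbed at all other times. Put

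$$\delta_j=\epsilon_{t_j}+\lambda_{t_j}+\theta^{\ell(t_{j+1})-\ell(t_j)}.$$

**Lemma 7.1 (Separation of mutations)** *The quantity $\mathbb E\sum_j\delta_j$ is finite and tends to zero as $K\to\infty$.*

**Proof.** The first two terms contribute at most $n\sum_{k\ge K}\lambda_k(\epsilon_k+\lambda_k)$. The third contributes at most

$$n^2\sum_{K\le k<k'}\lambda_k\lambda_{k'}\theta^{\ell(k')-\ell(k)}\le n^2\sum_{j\ge0}\theta^j\sum_{l\ge\ell(K)}\Lambda_l\Lambda_{l+j}\le\frac{n^2}{1-\theta}\sum_{l\ge\ell(K)}\Lambda_l^2.$$

Use Assumption 3.3 and (3). □

**Lemma 7.2 (Fate of one mutation)** *Let $\alpha$ and $\alpha'$ differ only in the action of agent $i$, and put $a=R_i(\alpha)$ and $b=R_i(\alpha')$. The unperturbed process started from $T_{t,\alpha'}e_\alpha$ at time $t+1$ has the form $(1-z_k)e_\alpha+z_ke_{\alpha'}$. Moreover:*

*(a) if $b\le a$, then $\mathbb P[\sup_kz_k\ge\rho]\le\bar R\epsilon_t/\rho$ for every $\rho>0$;*

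*(b) if $b>a$, then $\mathbb P[z_N\le\epsilon_N^2]\le a/b+C\epsilon_t$ for every $N>t$.*

**Proof.** The segment is a face, and $z_{t+1}=b\epsilon_t$. From $z_k=z$, the next value is $z+\epsilon_kb(1-z)$ with probability $z$, and $z-\epsilon_kaz$ otherwise. The mean increment is $\epsilon_k(b-a)z(1-z)$. So (a) is the maximal inequality for a nonnegative supermartingale.

For (b), put $h_k=\epsilon_kab/(b-a)$. Writing $h=h_k$ and $\epsilon=\epsilon_k$, we compute

$$\mathbb E\Big[\frac1{z_{k+1}+h}\,\Big|\,z_k=z\Big]-\frac1{z+h}=\frac{\epsilon z(1-z)\,[\epsilon ab-(b-a)(z+h)]}{(z+h)(z+h-\epsilon az)(z+h+\epsilon b(1-z))}\le0.$$

The function $h(1-z)/(z+h)=h(1+h)/(z+h)-h$ is nondecreasing in $h$, and $h_k$ decreases. Hence $Y_k=h_k(1-z_k)/(z_k+h_k)$ is a nonnegative supermartingale, with

$$Y_{t+1}\le\frac{h_t}{b\epsilon_t+h_t}=\frac ab.$$

If $z_N\le\epsilon_N^2$, then $Y_N\ge1-C\epsilon_N$. Taking expectations proves (b). □

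Fix $\rho\in(0,1)$ and suppose that $x(t_j)$ is settled at $\alpha$. We call the interval $[t_j,t_{j+1}]$

- a *$\rho$-stay* if $x(k)$ remains within $\rho$ of $e_\alpha$ throughout, and $x(t_{j+1})$ is settled at $\alpha$;
- a *$\rho$-attempt* along an arc $\alpha\to\alpha'$ if $x(k)$ remains within $\rho$ of $[e_\alpha,e_{\alpha'}]$ throughout, and $x(t_{j+1})$ is settled at $\alpha$ or $\alpha'$. In the latter case the attempt is *successful*.

**Lemma 7.3 (Motion between opportunities)** *Let $\nu\le1/2$. Condition on the whole sequence $(t_j)$ and on the play before time $t_j$. With constants independent of $\rho$ and $K$:*

*(a) $x(t_{j+1})$ is settled, except with probability at most $C\delta_j$.*

*If $x(t_j)$ is settled at $\alpha$, then in addition:*

*(b) the interval is a $\rho$-stay or a $\rho$-attempt, except with probability at most $C\delta_j/\rho$;*

*(c) for each arc $\alpha\to\alpha'$, it is a successful $\rho$-attempt along that arc with probability at least $c-C\delta_j/\rho$.*

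**Proof.** Write $t=t_j$ and $N=t_{j+1}$. Part (a) is (8) applied from time $t+1$. For the rest we may assume $\epsilon_t^2\le\rho/2$, since otherwise the bounds are trivial.

Two or more agents have opportunities at time $t$ with conditional probability at most $n^2\lambda_t$. The probability that some agent drawing from its own strategy deviates from $\alpha$ is at most $\epsilon_t^2$. So, except with probability $C\delta_j$, the profile $\alpha'=\alpha(t)$ differs from $\alpha$ in at most one coordinate.

Given such an $\alpha'$, let $y(k)$ be the unperturbed process started from $T_{t,\alpha'}e_\alpha$ at time $t+1$. By Lemma 4.1 we can couple it with $x(k)$ so that, except with probability $C\epsilon_t$,

$$|x(k)-y(k)|\le\epsilon_k^2\qquad(t<k\le N).\tag{10}$$

If $\alpha'=\alpha$, then $y(k)=e_\alpha$. If $\alpha'\neq\alpha$ and $\alpha\to\alpha'$ is not an arc, Lemma 7.2(a) keeps $y(k)$ within $\rho/2$ of $e_\alpha$, except with probability $C\epsilon_t/\rho$. If $\alpha\to\alpha'$ is an arc, then $y(k)$ remains on its segment, and all other vertices are at distance at least $2$ from that segment. Combining these cases with (a) and (10) gives (b).

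For (c), let $i$ be the agent who moves along the arc. It has an opportunity at time $t$ with conditional probability at least $1/n$. By Assumption 3.2, $\alpha(t)=\alpha'$ with probability at least $c_0/(n|\mathcal A_i|)-C\delta_j$. If (10) holds and $x(N)$ is settled at $\alpha$, then $z_N\le\epsilon_N^2$. By Lemma 7.2(b), given $\alpha(t)=\alpha'$, this last event has probability at most $a/b+C\epsilon_t$. Since $a/b<1$ and there are finitely many arcs, (c) follows. □

**Theorem 7.1 (Limit sets and convergence to pure Nash equilibria)** *Let $0<\nu\le1/2$, and consider the perturbed scheme in any finite game, under Assumptions 3.1–3.3.*

*(a) From every initial state, there is almost surely a sink component $\mathcal C$ such that the set of limit points of $x(k)$ equals $\Gamma(\mathcal C)$.*

*(b) From every initial state in $\mathbf\Delta^o$, each sink component occurs with positive probability.*

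*(c) If the game is weakly acyclic, then from every initial state*

$$\mathbb P\Big[\lim_{k\to\infty}x(k)\text{ exists and is a pure Nash equilibrium}\Big]=1.$$

*Otherwise, from every initial state in $\mathbf\Delta^o$, with positive probability $x(k)$ does not approach the set of Nash equilibria.*

**Proof.** (a) Take $K=K_0$ and condition on $(t_j)$. By Lemma 7.1, we may assume $\sum_j\delta_j<\infty$. Lemma 7.3(a,b) and the Borel–Cantelli lemma show that the following hold almost surely. For all large $j$, the state $x(t_j)$ is settled at some profile $\alpha^j$. For each $\rho\in\{1/2,1/3,\dots\}$, all but finitely many intervals are $\rho$-stays or $\rho$-attempts.

Let $\mathcal C$ be the set of profiles occurring infinitely often in $(\alpha^j)$. This sequence eventually moves only along arcs, so $\mathcal C$ is strongly connected. By Lemma 7.3(c) and Lévy's conditional Borel–Cantelli lemma, every arc starting in $\mathcal C$ carries infinitely many successful $\rho$-attempts, for each such $\rho$. Hence no arc leaves $\mathcal C$, and $\mathcal C$ is a sink component.

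For each $\rho$, the process eventually remains within $\rho$ of $\Gamma(\mathcal C)$, so all limit points lie there. Conversely, each $e_\alpha$ with $\alpha\in\mathcal C$ is a limit point. During a successful $\rho$-attempt, the process travels from one end of a segment to the other while staying within $\rho$ of it. The increments tend to zero and $\rho$ is arbitrary, so every point of the segment is a limit point.

(b) Let $\alpha$ belong to a given sink component. From an interior state, every finite sequence of profiles has positive probability. By Corollary 4.1, for all large $K$ the state $x(K)$ is settled at $\alpha$ with positive probability.

Define $(t_j)$ from this time $K$, and take $\rho=1/2$. Except with conditional probability $\epsilon_K/r+C\,\mathbb E\sum_j\delta_j$, the state $x(t_1)$ is settled at $\alpha$ and every interval is a stay or an attempt. In that case $(\alpha^j)$ never leaves the component. By Lemma 7.1, the exceptional probability is less than one for large $K$.

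(c) In a weakly acyclic game, each $\Gamma(\mathcal C)$ is a single pure Nash equilibrium. In any other game, some sink component contains a profile which is not an equilibrium. Apply (a) and (b). □

The theorem uses no Lyapunov function and no information about stationary points. The game may have better-reply cycles, continua of equilibria and non-strict pure equilibria. The range of $\nu$, however, cannot be enlarged.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 2, 1 | 1, 2 | 1, 3 |
| **2** | 1, 2 | 2, 1 | 1, 3 |
| **3** | 3, 1 | 3, 1 | 3, 3 |

Table 1: Matching pennies with a strictly dominant third action.

**Proposition 7.1 (Sharpness of the exponent)** *The game of Table 1 is weakly acyclic. For every $\nu\in(1/2,1)$ and every initial state in $\mathbf\Delta^o$, the perturbed process stays bounded away from its unique Nash equilibrium with positive probability.*

**Proof.** See Appendix A. □

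## 8 Specialization to Lyapunov Functions and Potential Games

### 8.1 Convergence to strict Nash equilibria

By Proposition 7.1, square-summable step sizes require more than weak acyclicity. The hypotheses of [1] turn out to suffice.

**Assumption 8.1** *There is a $C^2$ function $V$ on $\mathbf\Delta$ such that $W=-\nabla V^{\mathrm T}g$ is nonnegative and vanishes exactly on $\mathcal S$. In addition, one of the following holds:*

*(i) $\mathcal S$ consists of the vertices and a compact set $\mathcal S^o\subset\mathbf\Delta^o$, on which $|x_i|_\infty<\beta$ for all $i$;*

*(ii) the game has no ties, and $W\ge c|g|^q$ for some $c,q>0$.*

Case (i) consists of Assumptions 5.1 and 7.1 of [1], with $\beta$ close to one. It excludes ties, since a tie produces an edge of stationary points. Case (ii) allows stationary points on any face.

In both cases the vertices are isolated in $\mathcal S$. Indeed, near $e_\alpha$ the factor $U_{is}-u_i$ is nonzero for every $s\ne\alpha_i$.

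**Lemma 8.1 (Visits to the vertices)** *Let $1/2<\nu<1$, let Assumption 8.1 hold with (ii), and let $\rho>0$. For suitable $M$ and $K_0$, the unperturbed process started anywhere at time $k_l$ comes within $(D+1)\rho$ of a vertex by time $k_{l+D}$ with probability at least $1/2$.*

**Proof.** See Appendix B. □

**Lemma 8.2 (Nonconvergence to non-Nash vertices)** *In any game and for any $\nu\in(0,1)$, if $\alpha$ is not a Nash equilibrium, then the perturbed process satisfies $\mathbb P[x(k)\to e_\alpha]=0$.*

**Proof.** Let $s$ be a strictly better reply of agent $i$ at $\alpha$, and put $z_k=x_{is}(k)$. Write $\mathbb E_k$ for expectation given the past. For $x(k)$ in a small neighborhood $O$ of $e_\alpha$ and $k$ large, the inequality $\sigma_{is}\ge(1-\lambda_k)z_k$ gives

$$\mathbb E_k[z_{k+1}-z_k]=\epsilon_k\big(\sigma_{is}U_{is}(\sigma)-z_ku_i(\sigma)\big)\ge c\,\epsilon_k\sigma_{is},\qquad\mathbb E_k[(z_{k+1}-z_k)^2]\le C\epsilon_k^2\sigma_{is}.$$

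Put $\xi_k=(z_{k+1}-z_k)/(z_k+L\epsilon_k)$. For a large constant $L$ we have $|\xi_k|\le1/2$ and $\mathbb E_k\xi_k^2\le\frac12\mathbb E_k\xi_k$.

The variables $Y_k=L\epsilon_k/(z_k+L\epsilon_k)$ satisfy $Y_{k+1}\le Y_k/(1+\xi_k)$. For $|\xi|\le1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$ and $\log(1+\xi)\ge\xi-\xi^2$. Hence

$$\mathbb E_kY_{k+1}\le Y_k,\qquad\mathbb E_k[-\log Y_{k+1}]\ge-\log Y_k+c\,\epsilon_k(1-Y_k).$$

Fix a large $K$, and let $\tau_O$ be the first time $k\ge K$ with $x(k)\notin O$. By the first inequality, $Y_k$ has a limit $Y_\infty$ almost surely on $\{\tau_O=\infty\}$. Since $0\le-\log Y_k\le C\log N$ for $k\le N$, the second gives

$$\mathbb E\sum_{K\le k<N\wedge\tau_O}\epsilon_k(1-Y_k)\le C\log N.$$

Divide by $\sum_{K\le k<N}\epsilon_k$, which is of order $N^{1-\nu}$. By bounded convergence, $Y_\infty=1$ almost surely on $\{\tau_O=\infty\}$.

On that event, however, $\sigma_{is}(k)\ge c\lambda_k$, so $s$ is almost surely played infinitely often. Each such play gives $z_{k+1}\ge r\epsilon_k$, and thus $Y_{k+1}\le L/(L+r)$. Therefore $\mathbb P[\tau_O=\infty]=0$ for every large $K$. □

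**Theorem 8.1 (Convergence to a strict Nash equilibrium)** *Under Assumption 8.1, for every $\nu\in(0,1)$ and every initial state, the perturbed process converges almost surely to a strict Nash equilibrium.*

**Proof.** Along each arc $\alpha\to\alpha'$, the replicator flow runs from $e_\alpha$ to $e_{\alpha'}$, so $V(e_{\alpha'})<V(e_\alpha)$. The better-reply graph is thus acyclic. As there are no ties, Theorem 7.1 settles the case $\nu\le1/2$.

Let $\nu>1/2$. Taylor's formula gives

$$\mathbb E_kV(x(k+1))\le V(x(k))-\epsilon_kW(x(k))+C\epsilon_k(\epsilon_k+\lambda_k).\tag{11}$$

Hence $\mathbb E\sum_k\epsilon_kW(x(k))\le C$. The function $W$ is Lipschitz and $|x(k+1)-x(k)|\le C\epsilon_k$. So, whenever $W(x(k))\ge2\delta$, it remains at least $\delta$ over steps of total size at least $c\delta$. It follows that $W(x(k))\to0$ almost surely.

The limit set is therefore contained in $\mathcal S$. It is connected, because the increments tend to zero. Since the vertices are isolated in $\mathcal S$, it is either a single vertex or contains no vertex. We exclude the second alternative.

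In case (i), it would mean that $\operatorname{dist}(x(k),\mathcal S^o)\to0$. The set $\mathcal S^o$ is Lebesgue-null, since $g$ is a polynomial map which is not identically zero. The perturbation vanishes on a neighborhood of $\mathcal S^o$. For each $K\ge K_0$, Proposition 5.1 thus shows that the process has probability zero of remaining in this neighborhood from time $K$ on and approaching $\mathcal S^o$. Take the union over $K$.

In case (ii), choose $\rho$ so that the only stationary points within $(D+1)\rho$ of a vertex are vertices. An opportunity occurs in $[k_l,k_{l+D})$ with probability at most $n(\Lambda_l+\dots+\Lambda_{l+D-1})$, which tends to zero by (3). By Lemma 8.1, for large $l$ the perturbed process comes within $(D+1)\rho$ of a vertex during $[k_l,k_{l+D}]$ with conditional probability at least $1/3$. Almost surely it does so infinitely often, and the limit set contains a vertex.

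In both cases $x(k)$ converges to a vertex. By Lemma 8.2 this vertex is a Nash equilibrium, and it is strict because there are no ties. □

### 8.2 Potential games

A game is a *weighted potential game* [21] if there are $\Phi:\mathcal A\to\mathbb R$ and $\omega_i>0$ such that $R_i(\alpha')-R_i(\alpha)=\omega_i(\Phi(\alpha')-\Phi(\alpha))$ for every unilateral change of agent $i$. It is an *ordinal potential game* if the two differences always have the same sign. The potential games and rescaled partnership games of [1, Section 8] are weighted potential games.

**Corollary 8.1** *The perturbed process converges almost surely to a pure Nash equilibrium in every ordinal potential game if $0<\nu\le1/2$. It converges almost surely to a strict Nash equilibrium in every weighted potential game without ties if $0<\nu<1$.*

**Proof.** An ordinal potential makes the better-reply graph acyclic, so Theorem 7.1 applies. For a weighted potential, take $V=-\sum_\alpha p_\alpha\Phi(\alpha)$. Then

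$$W=\sum_i\omega_i^{-1}\sum_sx_{is}(U_{is}-u_i)^2\ge c|g|^2,$$

and Assumption 8.1 holds with (ii). □

## 9 Conclusions

With step-size exponent at most $1/2$ and rare mutations, reward-inaction learning eventually follows the better-reply graph of the game. Its limit sets are exactly the sink components with their edges, and it learns a pure Nash equilibrium almost surely precisely in weakly acyclic games. For exponents in $(1/2,1)$, weak acyclicity is insufficient, but the hypotheses of [1] give convergence to a strict equilibrium. The endpoint $\nu=1$, which [1] allows, is not covered here, because Lemma 4.1 and Lemma 8.2 use $\nu<1$.

## A Proof of Proposition 7.1

Action 3 is strictly dominant for both agents. So the game is weakly acyclic and $(3,3)$ is its only equilibrium. Let $F$ be the face on which only actions 1 and 2 are used, and let $x^\circ$ be its center. Fix $\rho$ with $0<2\rho<\beta-1/2$.

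On $F$, with $y_i=x_{i1}$, the replicator dynamics are

$$\dot y_1=y_1(1-y_1)(2y_2-1),\qquad\dot y_2=y_2(1-y_2)(1-2y_1).$$

As in the cycling analysis of [6], we use a conserved quantity, $H=-\sum_i\log(4y_i(1-y_i))$. It is nonnegative and vanishes only at $x^\circ$.

Start the unperturbed process at time $K$ from $x'\in F$ near $x^\circ$. Let $\tau_\rho$ be its exit time from the $\rho$-neighborhood of $x^\circ$. For large $K$, Taylor's formula gives

$$\mathbb E\,H(x(k\wedge\tau_\rho))\le H(x')+C\sum_{j\ge K}\epsilon_j^2.$$

Outside that neighborhood, $H$ is bounded below by a positive constant. Since $\nu>1/2$, we get $\mathbb Q_{K,x'}[\tau_\rho=\infty]\ge3/4$ for $K$ large and $x'$ close enough to $x^\circ$.

Now suppose that $(1,1)$ and $(2,2)$ are played alternately from the initial time. Each agent then receives a constant payoff. The weights of action 3 are $o(\epsilon_k^2)$, and $d_k=x_{i1}(k)-x_{i2}(k)$ satisfies $|d_{k+2}|\le(1-\epsilon_k)|d_k|+C\epsilon_k^2$. Thus $x(k)\to x^\circ$.

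Every finite part of this history has positive probability. So, for large $K$, with positive probability $x(K)$ is within $\epsilon_K^2$ of a point $x'$ as above. By Lemma 4.1, the unperturbed process from $x(K)$ then remains within $2\rho$ of $x^\circ$ forever with probability at least $1/2$. The perturbation vanishes in that region, so the same holds for the perturbed process. □

## B Proof of Lemma 8.1

We use $\eta$, $\gamma_k$ and $\tau$ as in Section 6. Constants may depend on $\rho$, but not on $M$.

*Step 1: a sublevel estimate.* Let $\varphi$ be a polynomial on $\mathbb R^d$ which is affine in each variable separately, with $\varphi(0)\ne0$. For $\gamma\in(0,1)$ and $\delta\in(0,1/2]$, we claim that

$$\int_{[\gamma,1]^d}\mathbf 1\big\{|\varphi(y)|<\delta^d|\varphi(0)|\big\}\prod_{j=1}^d\frac{dy_j}{y_j}\le4d\,\delta\,(\log(1/\gamma))^{d-1}.\tag{12}$$

Put $\varphi_j=\varphi(y_1,\dots,y_j,0,\dots,0)$. On the set in (12), there is a $j$ with $|\varphi_j|<\delta|\varphi_{j-1}|$. For this $j$, we have $\varphi_j/\varphi_{j-1}=1-ay_j$, where $a$ depends only on the earlier variables. Hence $ay_j\in(1-\delta,1+\delta)$. This confines $y_j$ to a set of $dy_j/y_j$-measure at most $\log\frac{1+\delta}{1-\delta}\le4\delta$. Summing over $j$ proves (12).

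*Step 2: almost stationary points have small measure.* Fix a face $F$ of positive dimension. Let $Z_N$ be the set of $x\in E(\gamma_N)$ which are farther than $\rho$ from all vertices and satisfy $W(x)\le N^{-(1-\nu)/2}$.

For $x\in Z_N$, let $\alpha$ consist of a most likely action of each agent. Then $p_\alpha(x)\ge1/|\mathcal A|$, and $x_{is}\ge c$ for some $i$ and $s\ne\alpha_i$. The function $\varphi=U_{is}-U_{i\alpha_i}$ satisfies

$$|\varphi(x)|=\Big|\frac{g_{is}(x)}{x_{is}}-\frac{g_{i\alpha_i}(x)}{x_{i\alpha_i}}\Big|\le C|g(x)|\le CN^{-(1-\nu)/(2q)}.$$

In the coordinates on the right of (4), $\varphi$ is affine in each variable. Its value at the origin is $R_i(s,\alpha_{-i})-R_i(\alpha)$, which is nonzero because there are no ties. Apply (4) and (12), and sum over the finitely many triples $(\alpha,i,s)$. For large $N$ this gives

$$m(Z_N)\le CN^{-\chi},\qquad\chi=\frac{1-\nu}{4qD}.$$

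*Step 3: one epoch.* Let $x\in F$, $K\ge K_0$ and $N=w(K)\ge K^{M+1}$. Start the unperturbed process at time $K$ from a Lebesgue-uniform point of $J(x,\gamma_K)$. By (5), its initial law is at most $CK^Dm$. By Lemma 5.1, so is its law at every later time.

By (11) with $\lambda_k=0$, there is a deterministic $k\in(K,N]$ with $\mathbb EW(x(k))\le CN^{\nu-1}$. If $\tau>N$ and $x(k)$ is farther than $\rho$ from all vertices, then either $x(k)\in Z_N$ or $W(x(k))>N^{-(1-\nu)/2}$. This has probability at most

$$CK^DN^{-\chi}+CN^{-(1-\nu)/2},$$

which is below $\eta$ once $M>D/\chi$ and $K_0$ is large. Hence some $x'\in J(x,\gamma_K)$ has the following property. With $\mathbb Q_{K,x'}$-probability at least $1-\eta$, either $\tau\le w(K)$ or the process comes within $\rho$ of a vertex by time $w(K)$.

*Step 4: induction on the face.* Enlarge $K_0$ so that $3\gamma_{K_0}\le\rho$. We claim that, from a face of dimension at most $d$ at a time $K\in[K_0,k_l]$, the process comes within $(d+1)\rho$ of a vertex by time $k_{l+d}$ with probability at least $1-3\eta d$.

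This is clear for $d=0$. For $d\ge1$, replace $x$ by the point $x'$ of Step 3. If the new process has not come within $\rho$ of a vertex by time $\tau\le k_{l+1}$, move it to a proper face at that time and apply the induction hypothesis. Step 3 and the two replacements cost at most $3\eta$ in probability. When the actions agree, Lemma 4.1(a) shows that the replacements displace the trajectory by at most $3\gamma_{K_0}\le\rho$. This proves the claim, and $d=D$ gives the lemma. □
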